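\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\stem}{\mathsf{stem}}
\newcommand{\lp}{\mathsf{loop}}
\newcommand{\pair}[2]{\bigl(\begin{smallmatrix}#1\\#2\end{smallmatrix}\bigr)}

\title{Termination by Convex Invariants is $\Delta_2^p$-Complete
for Real Linear Lasso Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study lasso programs over the reals whose stem and loop are conjunctions of
non-strict linear inequalities with rational coefficients. Termination of such a
program is usually proved by a ranking function and a supporting inductive
invariant, both taken from a fixed template. We remove the templates: the ranking
function is arbitrary, and the invariant is an arbitrary convex set. We prove that
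the existence of such a termination argument is decidable, and that it is complete
for $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$. The lower bound already holds for
telling non-terminating programs from those for which one linear inequality
suffices as the invariant. We also show that, since the ranking function is
unrestricted, a polyhedral supporting invariant can always be replaced by a single
lexicographic inequality. The decision procedure follows a family of linear
programs along one real parameter.
\end{abstract}

\section{Introduction}

A lasso program executes a stem once and then iterates a loop. The loop often
terminates only because of what the stem has established. A termination argument
therefore has two parts: an inductive invariant, and a ranking function for the
states that satisfy it.

Constraint-based methods fix the shape of both parts. Bradley, Manna and
Sipma~\cite{BMS} and Leike and Heizmann~\cite{LH} search for a given number of
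linear invariants and a ranking function from a template, by non-linear constraint
solving. Heizmann, Hoenicke, Leike and Podelski~\cite{HHLP} showed that linear
constraint solving suffices for a linear ranking function with one non-decreasing
linear invariant. When one of these methods fails, we do not learn whether more
invariants, or a richer ranking function, would have succeeded.

In this paper we consider all such templates at once. We call a program
\emph{convexly terminating} if it has a convex inductive invariant from which the
loop cannot run forever. This covers linear, lexicographic, multiphase and
polynomial ranking functions, and every other proof of well-foundedness. The
invariant may consist of any number of strict or non-strict linear inequalities,
or of convex non-linear ones. Figure~\ref{fig} shows three examples.

\begin{figure}[t]
\begin{minipage}[t]{0.33\textwidth}
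\begin{verbatim}
x := 1;
while( y >= x ) {
    x := 3*x;
    y := 2*y;
}
\end{verbatim}
\end{minipage}%
\begin{minipage}[t]{0.33\textwidth}
\begin{verbatim}
x := 1;
while( y >= x ) {
    x := x/2;
    y := y/3;
}
\end{verbatim}
\end{minipage}%
\begin{minipage}[t]{0.33\textwidth}
\begin{verbatim}
x := 1;
while( x >= 0 ) {
    x := -x;
}
\end{verbatim}
\end{minipage}
\caption{The programs $P_\mathsf{race}$, $P_\mathsf{strict}$ and
$P_\mathsf{flip}$. All three terminate. The first two are convexly terminating,
with invariants $x\ge1$ and $x>0$. The third is not.}
\label{fig}
\end{figure}

Our main result is that convex termination of linear lasso programs over the reals
is decidable (Theorem~\ref{thm-main}) and $\Delta_2^p$-complete
(Theorem~\ref{thm-complexity}). As in~\cite{HHLP}, stem and loop are conjunctions
of non-strict inequalities. We thus obtain a termination prover that always halts,
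and that succeeds exactly when some convex invariant supports some ranking
function. We also prove that a polyhedral supporting invariant, however many
inequalities it has, can be replaced by one lexicographic inequality with at most
$n+1$ components, where $n$ is the number of variables (Theorem~\ref{thm-lex}).
The ranking function may change in this replacement.

The closest results concern loops without a stem. Karimov, Ouaknine and
Worrell~\cite{KOW} recently proved that their termination over the reals is
decidable, and the problem is coNP-complete~\cite{WT,ZZG}. This is the special
case of our problem in which the stem can produce every state. With a stem, the
picture is much less favorable. Termination itself contains the Positivity Problem
for linear recurrences. Ben-Amram~\cite{BA} proved hardness results for linear
ranking functions, with and without supporting invariants. Zhao, Zhao and
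Gan~\cite{ZZG} showed that the existence of a linear ranking function for the
reachable transitions is $\Sigma^0_2$-complete. For linear programs with
branching, Monniaux~\cite{Mon} showed that the existence of polyhedral safety
invariants is undecidable. Our problem keeps both the stem and the unbounded
search for an invariant, and it is nevertheless decidable.

Our starting point is the or-to-plus transformation of~\cite{HHLP}. It proves that
$s\ge0$ is inductive by deriving $s(\vec x')-s(\vec x)\ge0$ from the loop. The
weighted constraint $z\cdot s(\vec x')-s(\vec x)\ge0$ is still linear for each
fixed $z>0$. Its dual is a linear program that is satisfied by the generating
function of an execution, provided that this function converges at $z$. We move
$z$ from $0$ to $\infty$ and observe which variables of the linear program are
forced to zero and which can become infinite. The order of these events decides
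the problem.

We borrow several tools. Linear programming over rational functions goes back to
Jeroslow~\cite{Jer}. Our completeness proof adapts the local-to-global arguments
for positive polynomial solutions of Einsiedler, Mouat and Tuncel~\cite{EMT} and
Dong~\cite{Dong} to power series with different radii of convergence. The lower
bound uses an encoding of Matsui~\cite{Mat}. The proof of Theorem~\ref{thm-lex}
combines a fixed point argument, as in Tiwari~\cite{Tiw}, with an induction on the
dimension, as in~\cite{KOW}.

\section{Preliminaries: Linear Arithmetic with a Parameter}

We write $\R(z)$ for the field of rational functions. Inequalities between vectors
are meant componentwise, and $v_J$ is the restriction of $v$ to the index set $J$.

\paragraph{Sides.}
A \emph{side} is one of the symbols $a^-$ (for $a>0$), $a^+$ (for $a\ge0$), and
$\infty$. A rational function is \emph{positive at $a^-$} if it is positive on
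some interval $(a-\varepsilon,a)$, and likewise for the other sides. Each side
makes $\R(z)$ an ordered field. The formal Laurent series, ordered by the sign of
the lowest coefficient, form an ordered extension of $\R(z)$ at $0^+$.

\paragraph{Farkas' Lemma.}
Farkas' Lemma and linear programming duality~\cite{Sch} hold over every ordered
field. We use two consequences.
\begin{description}
\item[(F1)] Suppose that a system of non-strict linear inequalities over $\R(z)$
has no solution at some side. Then it has none in any ordered extension, and none
over $\R$ when $z$ is a real number close enough to that side. Indeed, the Farkas
certificate remains valid.
\item[(F2)] Let $V$ be a subspace of $K^L$ for an ordered field $K$, and let
$F\subseteq L$. Then $V$ contains no non-zero $v\ge0$ with $v_F=0$ if and only if
$V^\perp$ contains a vector that is positive on $L\setminus F$.
\end{description}

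\paragraph{Evaluation.}
For a subspace $V\subseteq\R(z)^L$ and a real $a>0$, let $V(a)$ be the set of
values $v(a)$ of those $v\in V$ that have no pole at $a$. Then
$V(a)^\perp=V^\perp(a)$. To see this, take a basis matrix of $V$ and a maximal
minor of least order at $a$, with row set $B$. By Cramer's rule,
$V=\{v\mid v_{L\setminus B}=Nv_B\}$ for a matrix $N$ without a pole at $a$. Both
spaces are spanned by the rows of $(-N(a),\mathrm{Id})$.

\paragraph{P\'olya's Theorem.}
If a real polynomial $f$ is positive on $[0,\infty)$, then $(1+z)^Nf$ has
non-negative coefficients for all large $N$~\cite{Pol}.

\section{Lasso Programs and Convex Invariants}

\begin{definition}[Linear Lasso Program~\cite{HHLP}]
A \emph{linear lasso program} $P=(\tau_\stem,\tau_\lp)$ consists of two relations
on $\R^n$, given by systems $A_\stem\pair{\vec x}{\vec x'}\le\vec b_\stem$ and
$A_\lp\pair{\vec x}{\vec x'}\le\vec b_\lp$ with rational coefficients in binary.
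\end{definition}

A \emph{run} is a sequence of states in which consecutive states are related by
$\tau_\lp$. A state $\vec x'$ is \emph{initial} if $\tau_\stem(\vec x,\vec x')$
holds for some $\vec x$. The program \emph{terminates} if no infinite run starts
in an initial state. A set $I\subseteq\R^n$ is \emph{inductive} if it contains all
$\tau_\lp$-successors of its elements. It is an \emph{inductive invariant} if it
also contains the initial states.

\begin{definition}[Convex Termination]
A \emph{supporting invariant} of $P$ is an inductive invariant in which no
infinite run starts. We call $P$ \emph{convexly terminating} if it has a convex
supporting invariant.
\end{definition}

Equivalently, an inductive invariant $I$ is supporting if some function from $I$
to a well-ordered set decreases along every loop transition from $I$. We do not
require $I$ to be closed or to have a finite description.

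\section{The Sweep Method}

We reach the method through three transformations. The first removes the
quantifier over invariants, the second turns infinitely many constraints into
finitely many, and the third makes them local in $z$.

\subsubsection{Transformation 1: Replace invariants by weighted executions.}
A \emph{weighted execution} consists of numbers $\eta_t,h_t$ and vectors
$\vec u_t,\vec u'_t,\vec x_t,\vec x'_t$ for $t\ge0$ such that
\begin{equation}\label{eq-weighted}
\begin{aligned}
h_t&=h_{t-1}+\eta_t, &\qquad
A_\stem\pair{\vec u_t}{\vec u'_t}&\le\eta_t\,\vec b_\stem,\\
\vec x_t&=\vec x'_{t-1}+\vec u'_t, &
A_\lp\pair{\vec x_t}{\vec x'_t}&\le h_t\,\vec b_\lp,
\end{aligned}
\end{equation}
where $h_{-1}=0$ and $\vec x'_{-1}=0$. We require that $\eta_0>0$, that all
$\eta_t$ are non-negative and only finitely many are non-zero, and that
$\vec u_t=\vec u'_t=0$ whenever $\eta_t=0$. Informally, a fresh initial state of
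weight $\eta_t$ is mixed into the current state at time $t$.

\begin{lemma}\label{lem-weighted}
$P$ is convexly terminating if and only if it has no weighted execution.
\end{lemma}
\begin{proof}
Take a weighted execution and a convex inductive invariant $I$. The state
$\vec x_0/h_0$ is initial. The state $\vec x_{t+1}/h_{t+1}$ is a convex
combination of an initial state and of $\vec x'_t/h_t$, which is a successor of
$\vec x_t/h_t$. So all these states lie in $I$. After the last non-zero $\eta_t$
they form an infinite run.

Conversely, consider the finite sequences that satisfy the conditions above and
end with some $\vec x_N$. Let $C$ be the set of their end points $\vec x_N/h_N$.
It contains the initial states. It is inductive, because we can append a step with
$\eta_{N+1}=0$. It is convex, because we can scale two sequences by positive
factors, pad the shorter one with leading zeros, and add them. If $P$ is not
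convexly terminating, an infinite run starts in $C$. We scale this run by $h_N$
and append it to the finite sequence. The result is a weighted execution. \qed
\end{proof}

\subsubsection{Transformation 2: Pass to generating functions.}
In~\eqref{eq-weighted} we write each vector as the difference of two non-negative
vectors, and we add a slack variable to each inequality. Let $g_0,\dots,g_m$ be
the generating functions of the resulting non-negative sequences, with
$g_0=\sum_t\eta_tz^t$. Then~\eqref{eq-weighted} becomes
\[
M(z)\,g=0,
\]
where the entries of $M$ are polynomials over $\Q$ of degree at most one. Let $F$
be the set of indices that belong to $\eta$, $\vec u$, $\vec u'$ and the slack
variables of the stem. We call a vector $g$ of formal power series a
\emph{solution} if
\begin{itemize}
\item $Mg=0$ and all coefficients of $g$ are non-negative,
\item $g_0$ is a polynomial with $g_0(0)>0$, and
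\item every monomial that occurs in some $g_j$ with $j\in F$ occurs in $g_0$.
\end{itemize}
A solution exists if and only if a weighted execution exists. Note that a solution
need not converge for any $z>0$.

\subsubsection{Transformation 3: Localize.}
The method maintains two disjoint sets of indices. The set $Z$ holds indices that
are zero in every solution. The set $L\supseteq F\setminus Z$ holds the
\emph{live} indices, whose signs we still constrain. Throughout, $V$ denotes the
space
\[
V=\{v_L\mid v\in\R(z)^{m+1},\ Mv=0,\ v_Z=0\}
\]
for the current $Z$ and $L$. In statements about $V$ we write $F$ for
$F\setminus Z$. Every $w\in V^\perp$, padded with zeros, is a combination of the
rows of $M$ and the unit vectors of $Z$. Hence
\begin{equation}\label{eq-orth}
\textstyle\sum_{j\in L}w_jg_j=0\qquad
\text{for all $w\in V^\perp$ and all solutions $g$ with $g_Z=0$.}
\end{equation}

A non-zero $v\in V$ is \emph{free at $a^+$} if $v\ge0$ at $a^+$ and $v_F=0$. For
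$a>0$ we put
\[
K(a)=\{v\in V\mid v\ge0\text{ at }a^-,\text{ and $v_F$ has no pole at }a\}.
\]
An index $j\in L$ \emph{vanishes} at $a$ if $v_j(a)=0$ for all $v\in K(a)$. It
\emph{explodes} at $a$ if $v_j$ has a pole at $a$ for some $v\in K(a)$. We call
$a$ an \emph{event} if some index vanishes or explodes at $a$.

The set $K(a)$ is closed under addition. So if no index vanishes at $a$, it
contains a vector whose left limit at $a$ is $+\infty$ at the exploding indices,
and positive and finite at all others. We call such a vector \emph{maximal}.

\begin{lemma}\label{lem-event}
A point $a>0$ is not an event if and only if $V(a)$ contains a positive vector and
$V^\perp(a)$ contains a vector that is positive on $L\setminus F$. In particular,
the set of events is closed in $(0,\infty)$.
\end{lemma}
\begin{proof}
By (F2), the second condition says that $V(a)$ has no non-zero non-negative vector
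that is zero on $F$.

Let $a$ not be an event, and let $p$ be maximal. Then $p(a)$ is positive and
finite. Suppose that $v\in V$ has no pole at $a$, and that $v(a)$ is non-zero,
non-negative and zero on $F$. Then $v/(a-z)+cp$ lies in $K(a)$ for large real $c$
and has a pole, a contradiction.

Conversely, a positive vector in $V(a)$ shows that no index vanishes. If
$v\in K(a)$ has a pole, and $k$ is the highest order of a pole in $v$, then the
value of $(a-z)^kv$ at $a$ is non-zero, non-negative and zero on $F$. So under the
second condition no index explodes.

Both conditions persist under small changes of $a$. \qed
\end{proof}

\begin{center}
\fbox{\begin{minipage}{11.3cm}
\textbf{The Sweep Method}
\begin{description}
\item[Input:] linear lasso program $P$.
\item[Output:] \textsc{yes} if $P$ is convexly terminating, \textsc{no} otherwise.
\end{description}
Set up $M$ and $F$, and put $Z:=\emptyset$.
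\begin{enumerate}
\item If $0\in Z$, answer \textsc{yes}. Put $L:=\{0,\dots,m\}\setminus Z$ and
$a:=0$.

If some $j\in L$ has $v_j=0$ for all $v\in V$ that are non-negative at $0^+$, add
$j$ to $Z$ and go to~1.

If there is no $v\in V$ with $v_0=1$ that is non-negative at $0^+$ and has no pole
at $0$, answer \textsc{yes}.
\item While some vector is free at $a^+$, remove its support from $L$.
\item If there is no event greater than $a$, go to~4. Otherwise move $a$ to the
least such event.

If some index vanishes at $a$, add it to $Z$ and go to~1. Otherwise remove all
exploding indices from $L$ and go to~2.
\item If there is a $v\in V$ with $v_0=1$ that is non-negative at $\infty$, and
such that $v_F$ is bounded as $z\to\infty$, answer \textsc{no}. Otherwise answer
\textsc{yes}.
\end{enumerate}
\end{minipage}}
\end{center}

The least event in Step~3 exists. Whenever Step~2 is entered, $V$ contains a
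vector $p$ that is positive at $a^+$. After Step~1 we obtain $p$ as a sum, and
after Step~3 we restrict a maximal vector. When Step~2 ends, (F2) gives a
$w\in V^\perp$ that is positive at $a^+$ on $L\setminus F$. By
Lemma~\ref{lem-event}, some interval $(a,a+\varepsilon)$ contains no event, and
the set of events is closed.

A \emph{round} begins at each visit to Step~1. The set $Z$ grows from round to
round, and $L$ shrinks within a round. So the method halts after $O(m^2)$ steps.

\section{Soundness and Completeness of the Sweep Method}

\begin{theorem}[Soundness and Completeness]\label{thm-main}
The sweep method, applied to a linear lasso program $P$ over the reals, answers
\textsc{yes} if and only if $P$ is convexly terminating.
\end{theorem}

We need two lemmas on power series. The first one extends convergence beyond a
point. The second one turns positive values into non-negative coefficients.

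\begin{lemma}\label{lem-radius}
Let $a\ge0$. Let $g_j$, $j\in J$, be finitely many power series with non-negative
coefficients and $g_j(a)<\infty$. Let $w_j$ be polynomials that are positive at
$a^+$. If $\pi=\sum_jw_jg_j$ is a polynomial, then every $g_j$ has radius of
convergence greater than $a$.
\end{lemma}
\begin{proof}
Let $a=0$. For large $\kappa$, each series $w_j/(1-\kappa z)$ is non-zero and has
non-negative coefficients. Its product with $g_j$ is therefore dominated
coefficientwise by $\pi/(1-\kappa z)$. So $g_j$ has a positive radius.

Let $a>0$. By rescaling we assume $a=1$. For an absolutely summable series $f$ put
$Df=(f-f(1))/(z-1)$. The $t$-th coefficient of $Df$ is the tail $\sum_{i>t}f_i$.
Let $J_0$ be the set of $j$ with $w_j(1)>0$. For all other $j$ we have $w_j(1)=0$.
From $D(wg)=w(1)\,Dg+(Dw)\,g$ we get
\begin{equation}\label{eq-tail}
\sum_{j\in J_0}w_j(1)\,Dg_j=D\pi-\sum_{j\in J}(Dw_j)\,g_j .
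\end{equation}
We use induction on the largest multiplicity $k$ of $1$ as a root of some $w_j$.

If $k=0$, then $J_0=J$. Let $\Gamma_t$ be the $t$-th coefficient of $\sum_jDg_j$,
and let $d\ge1$ bound the degrees of the $w_j$. By~\eqref{eq-tail} there is a
constant $\kappa$ with $\Gamma_t\le\kappa\,(\Gamma_{t-d}-\Gamma_t)$ for all large
$t$. Hence $\Gamma_t$ decays geometrically, which proves the claim.

Let $k>0$. The right-hand side of~\eqref{eq-tail} is absolutely summable. So for
$j\in J_0$ the non-negative series $Dg_j$ is summable. For these $j$ we now use
$D(wg)=w\,Dg+g(1)\,Dw$, and find that
\[
\sum_{j\in J_0}w_j\,Dg_j+\sum_{j\notin J_0}\frac{w_j}{z-1}\,g_j
\]
is a polynomial. The induction hypothesis applies to this sum. For $j\in J_0$ we
conclude with $g_j=g_j(1)+(z-1)Dg_j$. \qed
\end{proof}

\begin{lemma}\label{lem-polya}
Let $0<\rho\le\infty$. Let $f\in\R(z)$ have no pole in $[0,\rho)$ and be positive
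on $(0,\rho)$. If $\rho<\infty$, let $\rho$ be a pole of $f$. Then there is a
polynomial $q$ with non-negative coefficients and $q(0)>0$ such that the power
series $qf$ has non-negative coefficients, and is a polynomial if $\rho=\infty$.
\end{lemma}
\begin{proof}
After division by a power of $z$ we have $f(0)>0$. Let $Q$ be the factor of the
denominator that collects the roots outside $(0,\infty)$, with $Q(0)>0$. By
P\'olya's Theorem, some $(1+z)^NQ$ has non-negative coefficients. We multiply $f$
by it, so that all remaining poles are positive reals. If $\rho=\infty$, then $f$
is now a polynomial, and we apply P\'olya's Theorem again.

Otherwise $\rho$ is the only pole of least modulus, and $f\to+\infty$ as
$z\uparrow\rho$. So the coefficients $f_t$ are asymptotic to $ct^k\rho^{-t}$ with
$c>0$ and $k\ge0$, and they are positive from some $t_0$ on. From degree $t_0$ on,
the truncations of $f$ increase pointwise on $[0,\infty)$ to a limit in
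$(0,\infty]$. The first of them is positive outside a compact interval. By
compactness, one of them is positive on all of $[0,\infty)$. We apply P\'olya's
Theorem to this truncation. The rest of the series already has non-negative
coefficients. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
By Lemma~\ref{lem-weighted} we have to show that the answer is \textsc{no} if and
only if there is a solution.

\medskip\noindent\emph{Soundness.}
Let $g$ be a solution. We follow the method, and show that it does not answer
\textsc{yes} and that it maintains two properties.
\begin{enumerate}
\item[(a)] $g_Z=0$.
\item[(b)] Whenever Step~3 is entered, every $g_j$ with $j\in L$ has radius of
convergence greater than $a$.
\end{enumerate}

\emph{Step 1.} By (a), $0\notin Z$. The vector $g$ is non-negative in the field of
Laurent series. If $g_j\ne0$, then $g/g_j$ solves the system $Mv=0$, $v_Z=0$,
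$v\ge0$, $v_j=1$. By (F1) this system is solvable at $0^+$, so $j$ is not added to
$Z$. Since $g_0(0)>0$, the entries of $g/g_0$ are also bounded by a real constant.
We add this bound to the system for $j=0$ and apply (F1) again. Thus the last test
does not answer \textsc{yes}.

\emph{Step 2.} On entry we have $g_j(a)<\infty$ for all $j\in L$. This is trivial
for $a=0$, and we show it below for $a>0$. On exit, (F2) gives a $w\in V^\perp$
that is positive at $a^+$ on $L\setminus F$. We multiply $w$ by the square of a
common denominator. Since $g_F$ consists of polynomials,
\eqref{eq-orth} and Lemma~\ref{lem-radius} yield (b).

\emph{Step 3.} Let $\rho>a$ be the least radius of a live $g_j$. Suppose that
$\rho$ is finite and not an event. By Lemma~\ref{lem-event} there is a polynomial
vector $w\in V^\perp$ with $w_j(\rho)>0$ for all $j\in L\setminus F$. We let
$z\uparrow\rho$ in~\eqref{eq-orth} and obtain $g_j(\rho)<\infty$ for these $j$.
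Now Lemma~\ref{lem-radius} contradicts the choice of $\rho$. Hence $\rho$ is
infinite or an event, and $g_L$ converges on $(0,a)$ for the new value of $a$.

Let $j$ be an index that does not explode at $a$. Consider the following linear
program at $a^-$.
\begin{equation}\label{eq-lp}
\beta_j=\max\Bigl\{v_j\Bigm|v\in V,\ v\ge0,\ \sum_{i\in F}v_i\le1\Bigr\}
\end{equation}
Its feasible points lie in $K(a)$, so the objective is bounded by $1/(a-z)$ and
the maximum is attained. Hence $\beta_j$ has no pole at $a$, and $\beta_j(a)=0$ if
$j$ vanishes. By duality there is a $w\in V^\perp$ with
$\beta_j\mathbf 1_F-\mathbf 1_{\{j\}}+w\ge0$ at $a^-$, where $\mathbf 1_J$ is the
indicator vector of $J$. For real $z$ slightly below $a$, we multiply this by
$g_L(z)\ge0$ and use~\eqref{eq-orth}. We obtain
\[
g_j(z)\le\beta_j(z)\sum_{i\in F}g_i(z).
\]
The function $g_j$ is non-negative and non-decreasing. So $g_j(a)<\infty$, as
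required for Step~2. If $j$ vanishes, then $g_j=0$, which preserves (a).

\emph{Step 4.} No event is left, so $\rho=\infty$. There is a constant $\kappa$
with $g_j(z)\le\kappa g_0(z)$ for all $j\in F$ and $z>0$. Hence, for every real
$z>0$, the vector $g_L(z)/g_0(z)$ satisfies $v\ge0$, $v_0=1$, $v_F\le\kappa$, and
the equations given by a polynomial basis of $V^\perp$. By (F1) this system is
solvable at $\infty$, and the answer is \textsc{no}.

\medskip\noindent\emph{Completeness.}
Suppose that the answer is \textsc{no}. Consider the last round, and let $V_0$ be
the space $V$ at its beginning. We choose a radius for each index, find vectors in
$V_0$ that fit these radii locally, glue them, and adjust the coefficients.

\emph{Radii.} We assign a number $\rho_j\in(0,\infty]$ to each $j\notin Z$. If $j$
is live at the end, then $\rho_j=\infty$. This includes all $j\in F$. If $j$ is
removed in Step~3 at $a$, then $\rho_j=a$. If Step~2 at $a$ uses $r$ free vectors,
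and $j$ is removed by the $i$-th one, then $\rho_j=a+i\varepsilon$. Here
$\varepsilon>0$ is so small that $a+r\varepsilon$ lies before the next value of
$a$, and that the following vectors are finite and positive on their supports
throughout $(a,a+r\varepsilon]$: the $r$ free vectors, and the vector $p$ that is
positive at $a^+$ on entry to Step~2.

\emph{Local vectors.} We call $v\in V_0$ \emph{good} at a point $b\in[0,\infty]$
under the following conditions.
\begin{itemize}
\item For $0<b<\infty$: if $\rho_j>b$, then $0<v_j(b)<\infty$. If $\rho_j=b$, then
$v_j\to+\infty$ as $z\uparrow b$.
\item For $b=0$: $v$ is positive at $0^+$, it has no pole at $0$, and $v_0(0)>0$.
\item For $b=\infty$: $v_j$ is positive at $\infty$ whenever $\rho_j=\infty$, the
vector $v_F$ has a finite limit at $\infty$, and the limit of $v_0$ is positive.
\end{itemize}
Every $b$ has a good vector. Only the indices with $\rho_j\ge b$ matter, so we may
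take a vector from a later space $V$ and lift it to $V_0$ arbitrarily. At an event
visited in Step~3 we take a maximal vector. At $b=a+i\varepsilon$ we take
$p+v/(b-z)$, where $v$ is the $i$-th free vector. At the other points of
$(a,a+r\varepsilon]$ we take $p$. Any remaining $b\in(0,\infty)$ is not an event
for the live set $\{j\mid\rho_j>b\}$, and Lemma~\ref{lem-event} gives a good
vector. At $0$ we take $v+z^Np$, with $v$ from the last test of Step~1 and $N$
large. Finally, for the last space $V$ and all large $b$, the space $V(b)$
contains a vector with all entries at least $1$. By (F1), some $p\in V$ is
positive at $\infty$. At $\infty$ we take $v+z^{-N}p$, with $v$ from Step~4 and
$N$ large.

\emph{Gluing.} We identify $[0,\infty]$ with $[0,1]$ through $y=z/(1+z)$. A vector
that is good at $b$ is good on an open neighborhood of $b$. We choose this
neighborhood so that it contains none of the points $0,\infty,\rho_j$ other than
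$b$ itself. Finitely many of these neighborhoods $U^i$, with vectors $v^i$, cover
the interval. Each of the points $0,\infty,\rho_j$ lies in exactly one of them.

For $\alpha\notin U^i$ we may multiply $v^i$ by an even power of $y-\alpha$. This
changes neither goodness on $U^i$ nor the orders of $v^i$ at points of $U^i$. So
we can assume that $v^i$ has no pole in $[0,1]\setminus U^i$. We can also assume
that, at an end point outside $U^i$, it vanishes to a higher order than every
non-zero entry of the vector that belongs to this end point.

Let $\varphi_i$ be a continuous partition of unity with closed supports inside the
$U^i$, and put $\theta_j=\sum_i\varphi_iv^i_j$. On $(0,\rho_j)$ the function
$\theta_j$ is continuous and positive. Near $0$, and near $\rho_j$, it equals the
$j$-th entry of the vector that belongs to that point. Hence there is a constant
$\kappa>0$ with
\[
\sum_{i\,:\,z\notin U^i}|v^i_j(z)|\le\kappa\,\theta_j(z)
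\qquad\text{for all $j\notin Z$ and all $z\in(0,\rho_j)$.}
\]
By the Weierstrass approximation theorem there are polynomials $\psi_i$ in $y$
with $\varphi_i\le\psi_i\le\varphi_i+1/(2\kappa)$ on $[0,1]$. Put
$v=\sum_i\psi_iv^i\in V_0$. On $(0,\rho_j)$ the function $v_j$ has no pole and
satisfies $v_j\ge\theta_j/2$. At each end point, all summands but one tend to
zero. Thus $v$ is good at every point.

\emph{Coefficients.} Lemma~\ref{lem-polya} applies to each $v_j$ with
$\rho=\rho_j$. We multiply $v$ by the product of the resulting polynomials, and we
put zeros at the indices in $Z$. This gives a vector $g$ of power series with
non-negative coefficients and $Mg=0$, in which $g_F$ consists of polynomials.
Goodness at $0$ gives $g_0(0)>0$. Goodness at $\infty$ gives
$\deg g_j\le\deg g_0$ for $j\in F$. After one more multiplication by
$(1+z)^{\deg g_0}$, all coefficients of $g_0$ up to its degree are positive. Then
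$g$ is a solution. \qed
\end{proof}

\section{Examples}

The loop of $P_\mathsf{race}$ in Figure~\ref{fig} has the fixed point $(0,0)$, so
every termination proof has to use the stem. Let $\sigma$ be the generating
function of the $y$-entries of the vectors $\vec u'_t$. It is the difference of
two entries of $g_F$. The slack of the guard is
\[
\frac{\sigma}{1-2z}-\frac{g_0}{1-3z}.
\]
For $z<1/3$ it is non-negative only if $g_0\le\sigma\cdot(1-3z)/(1-2z)$. So the
index $0$ vanishes at $1/3$, and the answer is \textsc{yes}. This event
corresponds to the weighted or-to-plus inequality $\frac13x'-x\ge0$.

If we exchange the factors $2$ and $3$, the slack becomes
$\sigma/(1-3z)-g_0/(1-2z)$. It explodes at $1/3$, and it is no longer live when
$z$ reaches $1/2$. This program does not terminate.

For $P_\mathsf{strict}$ the slack is $\sigma/(1-z/3)-g_0/(1-z/2)$, and the index
$0$ vanishes at $2$. So the sweep cannot stop at $z=1$. The states
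$(2^{-t},2^{-t})$ are reachable and converge to a fixed point of the loop. Hence
this program has no closed supporting invariant.

The program $P_\mathsf{flip}$ shows the limit of convex reasoning. Every convex
invariant contains $1$ and $-1$, and thus the fixed point $0$. The slack is
$g_0/(1+z)$, and $g_0=1+z$ gives a solution. An answer \textsc{no} therefore does
not prove non-termination. It proves that no choice of templates with convex
invariants can succeed on the given stem and loop.

\section{Complexity}

\begin{theorem}\label{thm-complexity}
Convex termination of linear lasso programs over the reals is
$\Delta_2^p$-complete. It is already $\Delta_2^p$-hard to distinguish programs
that do not terminate from programs that have a supporting invariant consisting of
one non-strict linear inequality.
\end{theorem}

So every sound and halting prover that is complete for a single linear invariant
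and arbitrary ranking functions already solves a problem as hard as ours.

\begin{proof}
\emph{Upper bound.} Each test at a given side reduces to linear programs over
$\Q(z)$ with the constraints $Mv=0$, $v_Z=0$, $v_L\ge0$ and a normalization. The
first test on $V$ in Step~1 and the test in Step~2 are feasibility problems. For
the last test of Step~1 and for Step~4, we minimize $\sum_{j\in L}v_j$,
respectively $\sum_{j\in F}v_j$, subject to $v_0=1$, and check whether the optimum
stays bounded. For Step~3 we use~\eqref{eq-lp}. Every element of $K(a)$ is a real
multiple of a feasible point of~\eqref{eq-lp}. So $j$ vanishes if and only if
$\beta_j(a)=0$, and $j$ explodes if and only if~\eqref{eq-lp} is unbounded or
$\beta_j$ has a pole at $a$.

We bring all these programs into standard form with integer coefficients, and
append the right-hand side and the objective to the matrix. The degrees and bit
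sizes of all minors are bounded by a polynomial $\ell$ in the size of $P$. Call a
real number \emph{small} if it is a root of a non-zero integer polynomial of
degree and bit size at most $\ell$. By the standard root bounds~\cite{BPR}, small
numbers have absolute value at most $2^{\mathrm{poly}(\ell)}$, and distinct ones
differ by at least $2^{-\mathrm{poly}(\ell)}$.

On an interval without small numbers all minors have constant sign. So
feasibility, boundedness and the optimal bases do not change there. To solve a
program at $\infty$, or at a side of a small number, we therefore solve it at a
rational point of the adjacent interval and read the optimal basis over $\Q(z)$.
This takes polynomial time, and so does computing the order of the optimum at a
small number. In particular, we can check in polynomial time whether a small
number is an event.

On an interval without small numbers, each $\beta_j$ is identically $0$,
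identically infinite, or a quotient of two minors without zeros. So either all
points of the interval are events or none is. The least event in Step~3 is
preceded by points that are not events, and hence it is small. The question
whether $(a,q]$ contains a small event is in NP. A binary search over $q$ isolates
the least event with polynomially many such queries, and a prefix search recovers
its description. Since the method takes $O(m^2)$ steps, the problem is in
$\mathrm{P}^{\mathrm{NP}}$.

\medskip\noindent\emph{Lower bound.}
Let $\phi$ be a CNF formula in $\xi_1,\dots,\xi_N$ with $N\ge2$. The \emph{code}
of an assignment is $\sum_k4^k\xi_k$. It is $\Delta_2^p$-complete to decide
whether $\phi$ is satisfiable and its satisfying assignment of largest code has
$\xi_1=1$~\cite{Kre}. We add the literal $\neg\xi_{N+1}$ to every clause, add the
clause $\xi_{N+1}\lor\neg\xi_1\lor\neg\xi_2$, and increase $N$. This preserves the
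answer. Now, for $i=0,1$, there is a largest code $\lambda_i\ge1$ of a satisfying
assignment with $\xi_1=i$. We have $\lambda_0\ne\lambda_1$, and the question is
whether $\lambda_1>\lambda_0$.

Let $\Pi_i\subseteq\R^2$ be the polytope of all points $(\alpha,\gamma)$ with
\[
\alpha=\sum_k4^k\xi_k,\qquad
\gamma=\sum_k16^k\xi_k+2\sum_{j<k}4^{j+k}\zeta_{jk}.
\]
Here $\xi\in[0,1]^N$ satisfies $\xi_1=i$ and the usual linear inequality for each
clause, and $\max(0,\xi_j+\xi_k-1)\le\zeta_{jk}\le1$. The two lower bounds give
$\zeta_{jk}\ge\xi_k(\xi_j+\xi_k-1)=\xi_j\xi_k-\xi_k(1-\xi_k)$. Together with
$\sum_{j<k}4^j\le4^k/3$ this yields
\[
\gamma-\alpha^2\ge\tfrac13\sum_k16^k\xi_k(1-\xi_k).
\]
So $\gamma\ge\alpha^2$ on $\Pi_i$. Moreover, $(\alpha,\alpha^2)\in\Pi_i$ if and
only if $\alpha$ is the code of a satisfying assignment with $\xi_1=i$.

Our program generates two sequences and keeps $(e_t,e_{t+1},f_t,f_{t+1})$ in its
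state. The stem requires $e_0=0$ and $e_1=1$. The loop requires
\begin{align}
&0\le e_t\le f_t,\label{h1}\\
&e_{t+2}\ge2\alpha\,e_{t+1}-\gamma\,e_t
\quad\text{for all }(\alpha,\gamma)\in\Pi_0,\label{h2}\\
&(f_{t+1},f_{t+2})\in f_t\cdot\Pi_1.\label{h3}
\end{align}
With auxiliary variables these are linear systems of polynomial size. We apply
Farkas' Lemma to~\eqref{h2}, and we homogenize the description of $\Pi_1$
for~\eqref{h3}. The auxiliary variables become program variables that occur only
primed.

Let $\lambda_0>\lambda_1$, and put $s_t=e_{t+1}-\lambda_0e_t$.
Condition~\eqref{h2} at $(\lambda_0,\lambda_0^2)$ gives $s_{t+1}\ge\lambda_0s_t$.
So $s\ge1$ is an inductive invariant. Suppose that an infinite run starts in it.
Then $f_{t+1}\ge e_{t+1}\ge\lambda_0^t$. For $t\ge1$ the ratios $r_t=f_{t+1}/f_t$
satisfy $(r_t,r_tr_{t+1})\in\Pi_1$. So they are non-decreasing and bounded, and
their limit $r$ has $(r,r^2)\in\Pi_1$. Hence $r_t\le\lambda_1$ for all $t\ge1$,
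which contradicts the growth of $f_t$. Thus $s\ge1$ is a supporting invariant.

Let $\lambda_1>\lambda_0$. We choose each $e_{t+2}$ as small as~\eqref{h2} allows.
Again $s_t\ge1$, so for $t\ge1$ we have $e_t>0$ and
$r_t:=e_{t+1}/e_t\ge\lambda_0$. Furthermore
\[
r_{t+1}=\max_{(\alpha,\gamma)\in\Pi_0}(2\alpha-\gamma/r_t)\le r_t,
\]
because $\gamma\ge\alpha^2$. The limit $r$ satisfies
$(\gamma-\alpha^2)+(\alpha-r)^2=0$ for some $(\alpha,\gamma)\in\Pi_0$. Hence
$r\le\lambda_0$, and $e_t\le\kappa\lambda_1^t$ for some constant $\kappa$. With
$f_t=\kappa\lambda_1^t$ all of \eqref{h1}--\eqref{h3} hold forever, so the program
does not terminate. As $\Delta_2^p$ is closed under complement, the claim follows.
\qed
\end{proof}

\section{One Lexicographic Invariant}

The method of~\cite{HHLP} uses a single supporting inequality. We now show that a
single inequality can replace any polyhedral supporting invariant, if we read it
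lexicographically. A \emph{lexicographic half-space} with $k$ components is a set
\[
\{\vec x\mid(s_1(\vec x),\dots,s_k(\vec x))>_{\mathrm{lex}}0\},
\]
where the $s_i$ are affine functions with real coefficients. Such a set is convex.
For $k=0$ it is empty.

\begin{theorem}\label{thm-lex}
Let $P$ be a linear lasso program over $\R^n$. Every supporting invariant $I$ that
is a finite conjunction of non-strict linear inequalities is contained in a
supporting invariant that is a lexicographic half-space with at most $n+1$
components.
\end{theorem}
\begin{proof}
We prove the claim for every inductive polyhedron $I$ in which no infinite run
starts. We allow real coefficients in the loop and use induction on $n$. If $I$ is
empty, we take the empty set. If there is no infinite run at all, we take $1>0$.
This covers $n=0$. If no state of $I$ has a successor, we take an open half-space
that contains $I$ and misses the domain of the loop. Now assume that none of these
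cases applies.

Let $W_k$ be the set of states that occur at position $k$ of some infinite run.
These sets are non-empty, convex, decreasing, and disjoint from $I$. Fix $k$ such
that $W_k$ and $W_{k+1}$ have the same affine hull. Take $\vec w$ in the relative
interior of $W_{k+1}$, and hence of $W_k$. It has a predecessor $\vec w_1\in W_k$,
and $\vec w=c\,\vec w_1+(1-c)\,\vec w_2$ for some $\vec w_2\in W_k$ and $0<c<1$.

Let $I^*$ be the cone of affine functions that are non-negative on $I$. By Farkas'
Lemma, for each $s\in I^*$ there is an $f(s)\in I^*$ with
\[
\tau_\lp(\vec x,\vec x')\;\rightarrow\;s(\vec x')\ge f(s)(\vec x).
\]
We choose $f(s)$ of least Euclidean norm. The admissible pairs form a polyhedral
cone, whose fibers vary Lipschitz continuously by Hoffman's bound~\cite{Hof}. So
$f$ is continuous and positively homogeneous.

Let $C$ be the closed convex cone of all $s\in I^*$ with $s\le0$ on $W_k$. Each
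state of $W_k$ has a successor in $W_k$, so $f(C)\subseteq C$. For $s\in C$ we
have
\begin{equation}\label{eq-grow}
f(s)(\vec w)\le c\cdot f(s)(\vec w_1)\le c\cdot s(\vec w).
\end{equation}
A non-empty polyhedron and a non-empty convex set that are disjoint can be
separated by a hyperplane that does not contain the convex
set~\cite[Theorem~20.2]{Roc}. This gives an $s_0\in C$ with $s_0(\vec w)<0$.

Consider the map $s\mapsto s_0+f(s)/c$, followed by the radial retraction onto the
ball of radius $R$. By Brouwer's theorem it has a fixed point in $C$. So
$s=\vartheta\,(s_0+f(s)/c)$ with $0<\vartheta\le1$. We evaluate at $\vec w$ and
use~\eqref{eq-grow}, which rules out $\vartheta=1$. Hence $\|s\|=R$. We divide by
$R$ and let $R\to\infty$ along a suitable sequence. This gives a unit vector
$s\in C$ with $f(s)=\mu s$ for some $\mu>0$. Thus $s$ satisfies the weighted
or-to-plus constraint
\[
\tau_\lp(\vec x,\vec x')\;\rightarrow\;s(\vec x')-\mu\,s(\vec x)\ge0 .
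\]

The set $\{s>0\}$ is inductive. No infinite run starts in it, since such a run
would enter $W_k$. The function $s$ is non-zero, non-negative on $I$ and
non-positive on $W_k$, so $E=\{s=0\}$ is a hyperplane. We apply the induction
hypothesis to $I\cap E$ and the loop restricted to $E\times E$, and obtain a
lexicographic half-space $H'$ of $E$. Then $H=\{s>0\}\cup H'$ is a lexicographic
half-space with one more component, and it contains $I$. A run from $H'$ stays in
$H'$ or enters $\{s>0\}$. So $H$ is inductive, and no infinite run starts in it.
\qed
\end{proof}

\section{Conclusion}

For linear lasso programs over the reals, one can decide whether any convex
inductive invariant supports a termination proof. Polynomially many linear
programs and NP queries suffice, and the problem is complete for this class. The
many non-linear multipliers of template-based synthesis are replaced by one
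parameter.

The sweep method decides existence. It does not output an invariant or a ranking
function, and it does not decide whether the ranking function can be chosen
linear. Over the rationals and the integers an answer \textsc{yes} still proves
termination, but we claim no completeness there. It remains to extract compact
certificates from the sweep, and to evaluate the method on the lassos that arise
in termination provers.

\end{document}
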